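# Limits to estimating the variance of an AIC difference between non-linear regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two linear regression models fitted to normal data with known error bars, Maier (2013) found an unbiased estimator of the variance of their AIC difference Δ. He based a significance test on it and outlined an extension to non-linear models. We examine how far the estimator extends when fitting is by global least squares and the true mean is unrestricted. If each model is a compact set plus a linear subspace, with no smoothness assumed, an unbiased estimator exists if and only if the models are affine apart from a common orthogonal factor. If globally subanalytic models are also allowed, it exists if and only if Δ is a polynomial of degree at most two, and further examples appear. For all other pairs in these classes, we find the exact exponents governing bias reduction. Unbiasedness to order $m$ at a point costs a variance of $2^{m+o(m)}$. A uniform bias $\varepsilon$ costs a worst-case standard deviation of $\varepsilon^{-1+o(1)}$, both measured relative to a polynomial weight. These lower bounds hold along a subsequence, and without that restriction if Δ is somewhere non-differentiable. Finally, a sign constraint on one coefficient of one of two linear models makes every exact test of equal expected discrepancy trivial, except in two degenerate configurations.

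## 1. Introduction

### (a) Background and overview

When two regression models are compared by the Akaike Information Criterion (AIC), the difference Δ of their scores is random. It is hard to interpret without an estimate of its variability. There is a large-sample theory for this (Vuong 1989; Commenges *et al.* 2008). Maier (2013) treated a setting common in the physical sciences: there is a single data vector, its errors are normal and of known size, and its mean need not belong to either model. For linear models he gave an exactly unbiased estimator of $\operatorname{Var}\Delta$, and used it to standardize Δ in a significance test.

The cosmological models that motivated his work are non-linear. For such models he proposed, at the end of his §3*b*, to expand $\operatorname{Var}\Delta$ in powers of the true mean and to remove the bias order by order. We show that, for broad classes of models, an unbiased estimator exists only when the formula for the linear case already supplies one.

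In §2 we show that if $\operatorname{Var}\Delta$ has an unbiased estimator, then Δ is an entire function of the data. This leaves a geometric problem. The statistic Δ is a difference of two squared distance functions, and their singularities may cancel.

In §3 we solve this problem when each model is either a compact set plus a linear subspace, or a closed globally subanalytic set. An entire Δ must then have degree at most two. When both models are of the first kind, this happens only if they have the same non-linear part, lying orthogonally to the rest. Among models of the second kind there are less obvious cancellations, and we give an example involving an unknown time delay.

In §4 we make the obstruction quantitative, for any two closed models whose Δ is not entire. Each additional order of unbiasedness doubles the least possible variance, in the sense of an upper exponential growth rate. We also find the exact exponent relating uniform bias to standard deviation. Explicit estimators attain both exponents.

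In §5 we turn to the test itself. For a linear model with one sign constraint, compared with an unconstrained linear model, every test of exactly constant size ignores the data, except in two degenerate cases.

The closest earlier results concern other targets. Hansen & Sokol (2014) determined the bias of Stein's risk estimate for least squares over a closed set. Oliveira *et al.* (2021) estimated risk without bias at an inflated noise level. Bellec & Zhang (2021) gave an unbiased estimator of the mean squared difference between Stein's estimate and the realized loss; for its variance, they estimate upper bounds. Bengio & Grandvalet (2004) proved that the variance of cross-validation has no estimator that is unbiased for all distributions. Here, by contrast, the error distribution is completely known.

The link between unbiased estimation of functions of a normal mean, the heat equation and entire functions is classical (Kolmogorov 1950; Stefanski 1989). So is the qualitative principle that variance diverges as bias vanishes when no unbiased estimator exists (Doss & Sethuraman 1989). Impossibility theorems for non-differentiable targets (Hirano & Porter 2012) do not apply, because $\operatorname{Var}\Delta$ is always an entire function of the mean. Poly & Raby (1984) related the smoothness of a single squared distance function to that of the set. We know of no earlier classification for the difference of two such functions, or of the exponents in §4.

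### (b) Least-squares basics

After division by the error bars, the data are $y\sim N(\mu,I_n)$, with $\mu\in\mathbb R^n$ unknown. A *model* is a non-empty closed set $M_i\subset\mathbb R^n$ of candidate means, $i=1,2$. Let $\Pi_i(y)$ be the set of best fits, that is, the points of $M_i$ nearest to $y$. Put

$$u_i(y)=\tfrac12\operatorname{dist}(y,M_i)^2,\qquad h=u_2-u_1 .$$

If the models have $k_1,k_2$ parameters, their AIC difference is $\Delta=2h+2(k_2-k_1)$. Our target is

$$V(\mu)=\operatorname{Var}_\mu\Delta .$$

It is the same for any penalties that do not depend on the data. Randomized estimators need not be considered, since conditioning on $y$ preserves the mean and does not increase the variance.

We call Δ *quadratic* if it is a polynomial of degree at most two. If $H$ is then the Hessian of $h$, we have $V(\mu)=4|\nabla h(\mu)|^2+2\operatorname{tr}H^2$, and

$$\hat V=4|\nabla h(y)|^2-2\operatorname{tr}H^2 \tag{1.1}$$

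is unbiased. For linear models $H$ is the difference of the two hat matrices, and (1.1) is Maier's estimator.

In general $u_i$ is locally Lipschitz. By the formula of Danskin (1966), its one-sided directional derivative is

$$u_i'(y;x)=\min_{p\in\Pi_i(y)}(y-p)\cdot x .$$

Wherever $u_i$ is differentiable, and hence almost everywhere, the best fit $p$ is unique and

$$\nabla u_i=y-p,\qquad |\nabla u_i|^2=2u_i . \tag{1.2}$$

It follows that $|\nabla h|^2\le Cw$ almost everywhere. Here and below, $w\equiv1$ if both models are bounded, and $w(y)=1+|y|^2$ otherwise. Constants $C,c>0$ may depend on the models.

**Lemma 1.1.** *The function $h$ is differentiable at $y$ if and only if $\Pi_1(y)$ is a translate of $\Pi_2(y)$. In that case $\Pi_1(y)=\Pi_2(y)+\nabla h(y)$. Moreover, for $p\in\Pi_1(y)$ and $q\in\Pi_2(y)$,*

$$2(y-p)\cdot\nabla h(y)+|\nabla h(y)|^2-2h(y)=0, \tag{1.3a}$$

$$2(y-q)\cdot\nabla h(y)-|\nabla h(y)|^2-2h(y)=0. \tag{1.3b}$$

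*Proof.* The derivative $h'(y;\cdot)$ is the support function of $\Pi_1(y)$ minus that of $\Pi_2(y)$. It is linear exactly when their convex hulls are translates. Each $\Pi_i(y)$ lies on a sphere, so it is the set of extreme points of its hull. This proves the first two assertions. For the identities, expand $2h=|y-q|^2-|y-p|^2$ with $p-q=\nabla h(y)$. ∎

## 2. Unbiased estimation and analyticity

### (a) Complex means

Let $\gamma$ be the standard normal density on $\mathbb R^n$. Suppose a statistic $T$ is integrable for all $\mu$ in an open ball $U$. Its mean $\tilde T(\mu)=\int T(y)\gamma(y-\mu)\,dy$ extends holomorphically to $U+i\mathbb R^n$, and

$$\tilde T(x+i\eta)=e^{|\eta|^2/2}\,E_x\bigl[T\,e^{i\eta\cdot(y-x)}\bigr]. \tag{2.1}$$

In particular, $V=\widetilde{\Delta^2}-\tilde\Delta^2$ is entire.

Let $Z\sim N(0,I_n)$, and define

$$G(x)=\tfrac12E\Bigl[\bigl\{\Delta(x+Z/\sqrt2)-\Delta(x-Z/\sqrt2)\bigr\}^2\Bigr].$$

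The gradient bound gives $0\le G\le Cw$. If $y'$ is an independent copy of $y$, then $V=\frac12E[\{\Delta(y)-\Delta(y')\}^2]$. Also, $(y+y')/2$ and $(y-y')/2$ are independent, each with covariance $I_n/2$. Therefore

$$V(\mu)=E\,G(\mu+Z/\sqrt2),\qquad |V(x+i\eta)|\le Cw(x)\,e^{|\eta|^2}. \tag{2.2}$$

The exponent in (2.2) is twice what (2.1) permits for the mean of an estimator. This gap underlies §§3 and 4.

### (b) Growth and smoothness

We call Δ *entire* if it extends to an entire function on $\mathbb C^n$.

**Theorem 2.1.** *Let the models be arbitrary. Fix $\mu_0\in\mathbb R^n$, $0<c\le\frac12$ and $C>0$, and consider the inequality*

$$|V(\mu_0+i\eta)|\le C\,e^{(1-c)|\eta|^2}. \tag{2.3}$$

*(i) If it holds for all sufficiently large $\eta\in\mathbb R^n$, then Δ is entire.*

*(ii) If it holds on shells $R_j\le|\eta|\le\Lambda R_j$, where $R_j\to\infty$ and $\Lambda>1$, then Δ is everywhere differentiable.*

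*Proof.* Put $F(y)=\Delta(\mu_0+y)\gamma(y)$. By (2.1), its Fourier transform is $\hat F(\eta)=e^{-|\eta|^2/2}\tilde\Delta(\mu_0+i\eta)$. Use $\tilde\Delta^2=\widetilde{\Delta^2}-V$, and apply (2.1) to $\Delta^2$. Wherever (2.3) holds, this gives

$$|\hat F(\eta)|\le C'e^{-c|\eta|^2/2}.$$

In case (i), the Fourier inversion integral for $F$ converges locally uniformly on $\mathbb C^n$. So $F$ is entire, and so is $F/\gamma$.

In case (ii), fix $y$. Let $\chi$ be a Schwartz function whose Fourier transform is supported in $1<|\eta|<\Lambda$. Since $F$ is globally Lipschitz and $\int\chi=0$, dominated convergence gives

$$R_j\int F(y+x/R_j)\,\chi(x)\,dx\longrightarrow\int F'(y;x)\,\chi(x)\,dx .$$

By Parseval's identity, the left side is $O(R_j^{n+1}e^{-cR_j^2/2})$. Hence the distributional Fourier transform of $F'(y;\cdot)$ vanishes on the shell $1<|\eta|<\Lambda$. By homogeneity it vanishes off the origin. Thus $F'(y;\cdot)$ is a polynomial. Being positively homogeneous of degree one, it is linear. ∎

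## 3. Models admitting an unbiased estimator

### (a) Reduction to the quadratic case

**Definition 3.1.** A model is of *type B* if it equals $K+L$, where $K$ is compact and $L$ is a linear subspace, possibly zero. It is of *type S* if it is globally subanalytic (see Appendix A).

Type B includes every model $f(\theta)+X\beta$ in which $f$ is continuous, $\theta$ ranges over a compact set, and $\beta$ is free. Type S includes all closed semialgebraic sets. It also includes the closure of $\{f(\theta)+X(\theta)\beta\}$, where $\theta$ ranges over a compact box near which $f$ and $X$ are analytic.

**Theorem 3.2.** *Suppose that each model is of type B or S, or else that one model is an affine subspace and the other is arbitrary. Then the following are equivalent.*

*(i) Some statistic has mean $V(\mu)$ for all $\mu$ in a non-empty open set.*

*(ii) Δ is entire.*

*(iii) Δ is quadratic.*

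*When they hold, the estimator equals (1.1) almost everywhere. If one model is affine, they hold if and only if the other is affine.*

*Proof.* Under (i), $\tilde T=V$ on a tube $U+i\mathbb R^n$. Then (2.1) gives (2.3) with $c=\frac12$, and Theorem 2.1 gives (ii). Formula (1.1) shows that (iii) implies (i), and uniqueness follows from completeness of the normal family. From now on assume (ii).

Suppose first that one model, say $M_2$, is affine. Then $u_1$ is analytic. Take $y$ in the affine hull of $M_1$, let $p\in\Pi_1(y)$, and put $\xi=y-p$. The identity $2u_1(p+t\xi)=t^2|\xi|^2$ holds for $0\le t\le1$, and hence for all real $t$. So for every $p'\in M_1$,

$$|p+t\xi-p'|^2\ge t^2|\xi|^2\qquad(t\in\mathbb R).$$

This forces $\xi\perp p-p'$. But $\xi$ is a linear combination of such differences, so $\xi=0$. Thus $M_1$ equals its affine hull, and Δ is quadratic.

Now let each model be of type B or S. We show that $\nabla h$ has a globally subanalytic graph, even though the models need not be subanalytic.

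*Step 1: enlarging the sets of best fits.* We construct a globally subanalytic set $\Gamma_1\subset\mathbb R^n\times\mathbb R^n$ with two properties:

- it contains every $(y,p)$ with $p\in\Pi_1(y)$;
- each of its members $(y,p)$ satisfies (1.3a).

For type S, take the graph of $\Pi_1$.

For type B, write $M_1=K+L$, with $K$ in the ball of radius $R$ about the origin. Denote the left side of (1.3a) by $\mathcal E(y,p)$. Define the real-analytic function

$$J(a,\theta)=\int_{\{l\in L:\,|l|\le1\}}\int_0^1\mathcal E(a+l+t\theta,\,a+l)^2\,dt\,dl,$$

omitting the outer integral if $L=\{0\}$. Let

$$\Gamma_1=\bigl\{(a+l+t\theta,\;a+l):\ |a|\le R,\ |\theta|\le1,\ J(a,\theta)=0,\ l\in L,\ t\in\mathbb R\bigr\}.$$

This set is globally subanalytic, because $J$ is evaluated only on a compact set.

If $J(a,\theta)=0$, the integrand vanishes on the domain of integration. By analyticity it vanishes for all $(l,t)\in L\times\mathbb R$. This proves the second property.

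For the first, let $p=a+l_0\in\Pi_1(y)$ with $a\in K$ and $l_0\in L$, and put $\theta=(y-p)/(1+|y-p|)$. A nearest point remains nearest as the data move towards it, and $M_1$ is invariant under translation by $L$. So $a+l\in\Pi_1(a+l+t\theta)$ for all $l\in L$ and $0\le t\le1$. Lemma 1.1 gives $J(a,\theta)=0$, and hence $(y,p)\in\Gamma_1$.

Construct $\Gamma_2$ in the same way from $M_2$ and (1.3b).

*Step 2: recovering the gradient.* Let $(y,p)\in\Gamma_1$ and $(y,q)\in\Gamma_2$. Subtracting (1.3b) from (1.3a) gives $(p-q)\cdot\nabla h(y)=|\nabla h(y)|^2$. Therefore

$$|p-q|^2=|\nabla h(y)|^2+|p-q-\nabla h(y)|^2 .$$

By Lemma 1.1, some such pair has $p-q=\nabla h(y)$. So $\nabla h(y)$ is the unique shortest vector among these differences $p-q$. This describes the graph of $\nabla h$ by a first-order formula in $\Gamma_1$ and $\Gamma_2$. By (A1), the graph is globally subanalytic.

*Step 3: behaviour at infinity.* Fix $x\in\mathbb R^n$ and a coordinate $j$, and let $f(t)=\partial_jh(tx)$. By (A2), there is an integer $d\ge1$ such that, for large positive $s$, $f(s^d)$ equals a convergent Laurent series with finitely many positive powers. Since $f$ is entire, the equality persists for all large complex $s$. Thus $f$ has polynomial growth on $\mathbb C$ and is a polynomial.

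On the real line $f(t)=O(1+|t|)$, so its degree is at most one. As $x$ was arbitrary, the Taylor series of $\nabla h$ has no terms of degree two or more. ∎

### (b) Split pairs and an exceptional example

**Definition 3.3.** The pair of models *splits* if

$$M_1=M_0+A_1,\qquad M_2=M_0+A_2,$$

where $M_0$ is a closed subset of some linear subspace $W$, and $A_1,A_2$ are affine subspaces of $W^\perp$.

For a split pair, the distance to $M_0$ cancels from Δ. What remains is a comparison of two affine models, so Δ is quadratic.

**Theorem 3.4.** *Suppose that Δ is quadratic. Then the pair splits in each of the following cases: (a) both models are of type B; (b) one model is bounded; (c) one model contains the other.*

*Proof.* Move the origin so that

$$h(y)=\tfrac12y^tHy+b\cdot y+c_0,\qquad Hb=0,$$

with $c_0=0$ if $b\ne0$. Let $P$ and $P_b$ be the orthogonal projections onto the range of $H$ and the span of $b$. Put $W=\ker H\cap b^\perp$.

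For a vector $x$, write $x_W$ for its component in $W$. For real $\lambda\neq0$, write $x_\lambda$ for its component in $\ker(H-\lambda I)$. This is zero unless $\lambda$ is an eigenvalue. Define

$$\psi(y)=\tfrac12\{u_1(y)+u_2(y)\}-\tfrac14|Py|^2-\tfrac12|P_by|^2 .$$

Each $u_i$ differs from $\psi$ by a polynomial. So at a point where $g=\nabla\psi(y)$ exists, the difference and the sum of the equations $|\nabla u_i|^2=2u_i$ give

$$g\cdot(Hy+b)=c_0, \tag{3.1}$$

$$|g|^2-\tfrac14\bigl(|Py|^2-|Hy|^2\bigr)+g\cdot(Py+2P_by)+\tfrac14|b|^2=2\psi(y). \tag{3.2}$$

Let $y(s)=e^{sH}y+sb$ be the flow of $\nabla h$. By (3.1) and Fubini's theorem, $\psi(y(s))=\psi(y)+c_0s$ for almost every $y$. By continuity this holds for all $y$. If $b=0$, taking $y=0$ shows that $c_0=0$. Thus $c_0=0$ always, and $\psi$ is invariant under the flow.

Fix $y$ at which $g$ exists. Then $\nabla\psi(y(s))=e^{-sH}g$ for every $s$. Equation (3.2) at $y(s)$ shows that

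$$\sum_{\lambda\ne0}e^{2s\lambda}\Bigl[|g_{-\lambda}|^2-\tfrac14(1-\lambda^2)|y_\lambda|^2\Bigr]+2s\,g\cdot b$$

is independent of $s$. Hence

$$g\cdot b=0,\qquad |g_{-\lambda}|^2=\tfrac14(1-\lambda^2)|y_\lambda|^2\quad(\lambda\ne0). \tag{3.3}$$

By (1.2), the best fits to $y(s)$ are

$$p_i(s)=y_W-g_W\pm\tfrac12b+\sum_{\lambda\ne0}e^{s\lambda}\Bigl[\tfrac12(1\pm\lambda)y_\lambda-g_{-\lambda}\Bigr], \tag{3.4}$$

with the upper sign for $i=1$ and the lower for $i=2$.

*Case (a).* Write $M_i=K_i+L_i$. The distance from $p_i(s)$ to $L_i$ is bounded over $s\in\mathbb R$, so every bracket in (3.4) lies in $L_i$. Thus $p_i(0)\in W+A_i$, where

$$A_i=\pm\tfrac12b+(L_i\cap\operatorname{ran}H).$$

The fits $p_i(0)$ obtained in this way are dense in $M_i$, so $M_i\subset W+A_i$. Since $M_i$ is invariant under translation by $L_i$, it follows that $M_i=N_i+A_i$ with $N_i\subset W$ closed. On $W$ we have $h=0$ and $2u_i=\operatorname{dist}(\cdot,N_i)^2+|b|^2/4$. Therefore $N_1=N_2$.

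*Cases (b) and (c).* We first show that the eigenvalues of $H$ lie in $\{0,1,-1\}$.

In case (b), suppose that $M_1$ is the bounded model. Then each bracket in (3.4) with the upper sign vanishes. Its two terms are orthogonal, so $(1+\lambda)y_\lambda=0$ for almost every $y$. The only possible non-zero eigenvalue is therefore $-1$.

In case (c), $h$ has constant sign, so $H$ is semidefinite. For a non-zero eigenvalue $\lambda$ we then have $g_{-\lambda}=0$, and (3.3) gives $\lambda^2=1$.

In either case, (3.3) now shows that $\nabla\psi\in W$ almost everywhere. So $\psi$ depends only on $y_W$, and

$$u_i(y)=\Bigl[\psi(y_W)-\tfrac18|b|^2\Bigr]+\tfrac12|y_{\mp1}|^2+\tfrac12\bigl|P_by\mp\tfrac12b\bigr|^2 .$$

The bracket is non-negative because $u_i\ge0$. Let $M_0$ be its zero set in $W$. Then $M_i=M_0\pm\frac12b+\ker(H\mp I)$. ∎

**Corollary 3.5.** *For two models of type B, $\operatorname{Var}\Delta$ has an unbiased estimator if and only if the pair splits. In particular, there is none if $M_1=K_1+L$ and $M_2=K_2+L$ are distinct and have a point in common.*

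*Proof.* The first assertion combines Theorems 3.2 and 3.4. In the second, $h=O(1+|y|)$. If the pair split, $A_1$ and $A_2$ would therefore be parallel. They would also meet, and so would be equal. ∎

*Remark.* The last assertion covers two distinct nested distance–redshift models with a free magnitude offset. All that is needed is that the remaining parameters range over compact sets on which the predictions are continuous.

Splitting can fail for models of type S. Let $y=(y',y'')\in\mathbb R^d\times\mathbb R^d$ consist of two records of one unknown waveform. The second is shifted by an unknown delay and scaled by a specified factor $\rho>0$. Let $\mathcal G$ be the set of cyclic shifts of $\mathbb R^d$, where $d\ge2$, and put

$$M(\rho)=\{(x,\rho Ox):x\in\mathbb R^d,\ O\in\mathcal G\}.$$

The residual sum of squares for this model is

$$\frac{\rho^2|y'|^2+|y''|^2}{1+\rho^2}-\frac{2\rho}{1+\rho^2}\max_{O\in\mathcal G}\,y''\cdot Oy' .$$

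The coefficient of the maximum is unchanged by $\rho\mapsto1/\rho$. So for $M_1=M(\rho)$ and $M_2=M(1/\rho)$, with $\rho\ne1$,

$$\Delta=\frac{1-\rho^2}{1+\rho^2}\bigl(|y'|^2-|y''|^2\bigr).$$

Thus (1.1) is exactly unbiased. The Hessian is non-singular, so a splitting would have $W=\{0\}$ and would make both models affine. But neither model is convex.

## 4. The cost of reducing the bias

In this section the models are arbitrary closed sets. For the pairs in Theorem 3.2, the hypothesis that Δ is not entire just says that it is not quadratic.

The stronger hypothesis, that Δ is somewhere non-differentiable, can be checked by Lemma 1.1. It suffices that, for some data vector, one model has tied best fits and the other does not.

### (a) Unbiasedness to finite order

Fix $\mu_0$. Say that $T$ is *unbiased to order $m$* if

$$E_\mu T-V(\mu)=O(|\mu-\mu_0|^{m+1})\qquad(\mu\to\mu_0).$$

This is the requirement in Maier's proposal, imposed at a fixed expansion point. Let $v_m$ be the least value of $\operatorname{Var}_{\mu_0}T$ among all such statistics.

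**Theorem 4.1.** *Always $v_m\le C\,2^m$. If Δ is not entire, then*

$$\limsup_{m\to\infty}v_m^{1/m}=2 .$$

*If Δ is somewhere non-differentiable, the limit exists and equals 2.*

*Proof.* Let $V_\nu=\partial^\nu V(\mu_0)$ and $c_j=\sum_{|\nu|=j}V_\nu^2/\nu!$. A statistic of finite variance at $\mu_0$ satisfies

$$\partial^\nu\tilde T(\mu_0)=E_{\mu_0}\bigl[T\,\mathrm{He}_\nu(y-\mu_0)\bigr].$$

Here the Hermite polynomials $\mathrm{He}_\nu$ are orthogonal, with squared norms $\nu!$. Bessel's inequality gives the bound of Bhattacharyya (1946), and the polynomial

$$T_m=\sum_{|\nu|\le m}V_\nu\,\mathrm{He}_\nu(y-\mu_0)/\nu!$$

attains it. Thus $v_m=c_1+\dots+c_m$.

By (2.2), $V_\nu=2^{|\nu|/2}E[G(\mu_0+Z/\sqrt2)\,\mathrm{He}_\nu(Z)]$. A second use of Bessel's inequality gives $\sum_j2^{-j}c_j<\infty$. This proves the upper bound.

Now let $|\eta|=\rho$, and put $N=2\rho^2$ and $\pi_j=e^{-N}N^j/j!$. Apply the Cauchy–Schwarz inequality to each homogeneous part of the Taylor series of $V$. This gives

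$$|V(\mu_0+i\eta)|\le\sum_j\Bigl(\frac{c_j\rho^{2j}}{j!}\Bigr)^{1/2}=e^{\rho^2}\sum_j\bigl(2^{-j}c_j\,\pi_j\bigr)^{1/2}. \tag{4.1}$$

Fix $0<\beta<1$, and choose $\kappa>0$ with $\beta(1+\kappa)<1-2\kappa$. Suppose that $v_m\le2^{\beta m}$, and let

$$\frac{\beta m}{1-2\kappa}\le N\le\frac m{1+\kappa}. \tag{4.2}$$

If $|j-N|\le\kappa N$, then $1\le j\le m$, so $2^{-j}c_j\le2^{-\kappa N}$. For the other indices, $2^{-j}c_j$ is bounded, and $\pi_j\le e^{-NI(j/N)}$ with $I(x)=x\ln x-x+1$. Both parts of the last sum in (4.1) are therefore $O(e^{-cN})$.

Thus (2.3) holds on the shell (4.2), with constants independent of $m$. If $v_m\le2^{\beta m}$ for all large $m$, these shells cover all large radii, and Δ is entire by Theorem 2.1(i). If it holds for infinitely many $m$, Δ is everywhere differentiable by Theorem 2.1(ii). ∎

### (b) Uniformly small bias

Define

$$S(\varepsilon)=\inf\Bigl\{\sup_\mu\frac{(\operatorname{Var}_\mu T)^{1/2}}{w(\mu)}\;:\;|E_\mu T-V(\mu)|\le\varepsilon\,w(\mu)\ \text{for all }\mu\Bigr\}.$$

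When Δ is quadratic, (1.1) shows that $S$ is bounded.

**Theorem 4.2.** *Always $S(\varepsilon)\le\varepsilon^{-1}\exp\{C\sqrt{\ln(1/\varepsilon)}\}$ for small $\varepsilon$. If Δ is not entire, then*

$$\limsup_{\varepsilon\to0}\frac{\ln S(\varepsilon)}{\ln(1/\varepsilon)}=1 .$$

*If Δ is somewhere non-differentiable, the limit exists and equals 1.*

*Proof.* For the upper bound we use a frequency cut-off, as in deconvolution (Stefanski & Carroll 1990). Let $\chi$ be smooth, equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. For $\Omega\ge1$, define kernels $k,k'$ by

$$\hat k(\omega)=\chi(|\omega|-\Omega)\,e^{|\omega|^2/4},\qquad \hat k'(\omega)=\{1-\chi(|\omega|-\Omega)\}\,e^{-|\omega|^2/4}.$$

Take $T=G*k$. By (2.2), $V-\tilde T=G*k'$.

By the Cauchy–Schwarz and Plancherel theorems, $\int|k(y)|(1+|y|^2)\,dy$ is at most a constant times the $L^2$ Sobolev norm of $\hat k$ of order $n+2$. The same holds for $k'$. Since $G\le Cw$ and $w(x+y)\le2w(x)(1+|y|^2)$, we obtain

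$$|T|\le e^{\Omega^2/4+C\Omega}\,w,\qquad |V-\tilde T|\le e^{-\Omega^2/4+C\Omega}\,w .$$

Choosing $\Omega$ so that the second exponential equals $\varepsilon$ proves the upper bound.

For the lower bound, fix $0<\beta<1$ and choose $\kappa>0$ with $\beta(1+\kappa)<1-\kappa$. Suppose that $T$ has bias at most $\varepsilon w$ and standard deviation at most $\varepsilon^{-\beta}w$, with $\varepsilon$ small. Then $E_\mu|T|\le C\varepsilon^{-\beta}w(\mu)$. Let $\rho$ satisfy

$$\frac{\beta\ln(1/\varepsilon)}{1-\kappa}\le\rho^2\le\frac{\ln(1/\varepsilon)}{1+\kappa}, \tag{4.3}$$

so that $\varepsilon\le e^{-(1+\kappa)\rho^2}$ and $\varepsilon^{-\beta}\le e^{(1-\kappa)\rho^2}$. For a unit vector $x$ and $0<\theta\le1$, put

$$F(\omega)=\int_{\mathbb R}V(tx)\,e^{-\theta t^2+i\omega t}\,dt .$$

We bound $F$ in two ways. First, move the contour to $\operatorname{Im}t=\omega/(2+2\theta)$ and use (2.2). Second, write $V=\tilde T+(V-\tilde T)$. Bound the bias term on the real line, and for $\tilde T$ move the contour to $\operatorname{Im}t=\omega/(1+2\theta)$ and use (2.1). Together these give

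$$|F(\omega)|\le C_\theta\min\Bigl\{e^{-\omega^2/(4+4\theta)},\ \varepsilon+\varepsilon^{-\beta}e^{-\omega^2/(2+4\theta)}\Bigr\}.$$

Fourier inversion, continued to $t=i\rho$, gives

$$V(i\rho x)\,e^{\theta\rho^2}=\frac1{2\pi}\int F(\omega)e^{\omega\rho}\,d\omega .$$

Substituting $\omega=2\rho\tau$, we find $|V(i\rho x)|\le C_\theta\,\rho\int e^{\rho^2\Psi_\theta(\tau)}d\tau$, where

$$\Psi_\theta(\tau)=2\tau+\min\Bigl\{-\frac{\tau^2}{1+\theta},\ \max\Bigl[-1-\kappa,\ 1-\kappa-\frac{2\tau^2}{1+2\theta}\Bigr]\Bigr\}.$$

Now $\Psi_0(\tau)\le1-(\tau-1)^2$ and $\Psi_0(1)=1-\kappa$, so $\sup\Psi_0<1$. Also $\Psi_\theta\to\Psi_0$ locally uniformly as $\theta\to0$, and $\Psi_\theta(\tau)\le2\tau-\tau^2/2$. We may therefore fix $\theta>0$ with $\sup\Psi_\theta<1$.

It follows that (2.3) holds at $\mu_0=0$ on the shell (4.3), with constants independent of $\varepsilon$ and $T$. By Theorem 2.1, Δ is entire if $S(\varepsilon)<\varepsilon^{-\beta}$ for all small $\varepsilon$. It is everywhere differentiable if this holds along a sequence tending to zero. ∎

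## 5. Exact tests under a sign constraint

Maier's null hypothesis is that the two fitted models have equal expected Kullback–Leibler discrepancies from the truth. If $\hat y_i$ denotes the fit from $M_i$, this says that $\delta(\mu)=0$, where

$$\delta(\mu)=E_\mu|\hat y_2-\mu|^2-E_\mu|\hat y_1-\mu|^2 .$$

A test is a statistic $T$ with values in $[0,1]$. It is *exact* at level $\alpha\in(0,1)$ if $E_\mu T=\alpha$ whenever $\delta(\mu)=0$.

For distinct linear models, $\delta$ is a polynomial, and the method of Wijsman (1958) supplies non-trivial exact tests. Take $T=\alpha+\gamma^{-1}\delta(-\partial)f$, where $f\ge0$ is a sufficiently small smooth bump function. Then $E_\mu T-\alpha$ is a positive multiple of $\delta(\mu)$.

Now require one coefficient of the first model to be non-negative. Then $M_1=L_0+[0,\infty)e$, where $L_0$ is a linear subspace and $e\perp L_0$ is a unit vector. Put $L_1=L_0+\mathbb Re$.

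**Theorem 5.1.** *Let $M_1$ be as above, and let $M_2$ be any linear subspace other than $L_0$ and $L_1$. Then every exact test at level $\alpha$ equals $\alpha$ almost everywhere.*

The proof combines division of analytic functions, as used in the theory of similar tests (Linnik 1968), with a growth argument of the kind in Hardy (1933).

*Proof.* Let $D$ be the orthogonal projection onto $L_1$ minus that onto $M_2$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Direct calculation gives

$$\delta(\mu)=\mu^tD\mu-\operatorname{tr}D+1-r(e\cdot\mu),\qquad r(t)=1+(t^2-1)\Phi(-t)-t\varphi(t).$$

Here $r(t)$ is the mean squared error of the positive part of an $N(t,1)$ variable, as an estimator of $t$.

*Step 1: division.* The function $\delta$ takes both signs. To see this, let $x$ be a unit eigenvector of $D$ with eigenvalue $\lambda\ne0$, chosen so that $e\cdot x\ge0$. Then $\delta(sx)\sim\lambda s^2$ as $s\to+\infty$. This settles the case of indefinite $D$. If $D$ is semidefinite, its trace is a non-zero integer, and $\delta(0)=\frac12-\operatorname{tr}D$ has the sign opposite to that of $\lambda$.

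There is a unit vector $v\perp e$ with $v^tDv\neq0$. Otherwise, testing vectors in $L_0$ and in $L_1^\perp$ would give $L_0\subset M_2\subset L_1$, which is excluded.

Write $\mu=\mu'+sv$ with $\mu'\perp v$. Then $\delta$ is quadratic in $s$. Its leading coefficient is a non-zero constant, and its other coefficients are entire in $\mu'$. Weierstrass division of $B=\tilde T-\alpha$, by Cauchy's formula on large circles in $s$, gives entire functions $Q,a_0,a_1$ with

$$B=\delta Q+a_1(\mu')s+a_0(\mu').$$

Since $\delta$ takes both signs, it has two distinct real roots in $s$ for an open set of real $\mu'$. Exactness makes $B$ vanish at both roots. So $a_0$ and $a_1$ vanish on that open set, and hence identically.

*Step 2: growth on rays.* Fix a real $x\perp e$, and restrict $B,\delta,Q$ to the complex line $x+te$. By (2.1), $|B(t)|\le e^{(\operatorname{Im}t)^2/2}$.

For $\operatorname{Re}t\ge0$ we have $\Phi(-t)=\varphi(t)\{t^{-1}-t^{-3}+O(t^{-5})\}$. Also $r(t)+r(-t)=1+t^2$. Hence, as $|t|\to\infty$,

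$$\delta(t)=q_\pm(t)+\frac{2\varphi(t)}t\{1+O(t^{-2})\},\qquad \pm\operatorname{Re}t\ge0 .$$

Here $q_\pm$ are polynomials with $q_+-q_-=t^2-1$, and each $q_\pm(0)$ differs from $x^tDx$ by a constant. For almost every $x$, therefore, neither polynomial is zero. Fix such an $x$.

On a ray with $|\operatorname{Re}t|>|\operatorname{Im}t|$, $|\delta|$ is eventually bounded away from zero. On a ray with $|\operatorname{Re}t|<|\operatorname{Im}t|$, the Gaussian term dominates. On each ray of either kind,

$$|Q(t)|\le C(1+|t|)\exp\Bigl[\tfrac12\min\{(\operatorname{Re}t)^2,(\operatorname{Im}t)^2\}\Bigr], \tag{5.1}$$

where $C$ depends on the ray.

*Step 3: the quotient vanishes.* The function $Q(t)$ is an entire quotient of functions of order at most two, so it has order at most two. We use the Phragmén–Lindelöf theorem in the following form (Titchmarsh 1939, §5.6). A holomorphic function of order at most two that is bounded on the sides of a sector of angle less than $\pi/2$ is bounded in the sector. The angle may equal $\pi/2$ if the function is $O(e^{\epsilon|t|^2})$ for every $\epsilon>0$.

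Take the eight rays that make a small angle $\theta$ with a coordinate axis. On them, $|Q|\le Ce^{\theta^2|t|^2}$ by (5.1). They cut the plane into sectors of angle less than $\pi/2$. In the four wide sectors, compare $Q$ with $\exp(\theta^2|\operatorname{Im}t^2|/\sin2\theta)$. In the four narrow ones, compare it with $\exp(\theta^2|\operatorname{Re}t^2|/\cos2\theta)$. Within its sector, each comparison function is the modulus of some $e^{at^2}$. Letting $\theta\to0$ shows that $Q=O(e^{\epsilon|t|^2})$ for every $\epsilon>0$.

On the axes, (5.1) gives $Q=O(1+|t|)$. In each quadrant, apply the theorem to $Q(t)/(t-t_0)$, with $t_0$ outside the closed quadrant. This shows that $Q=O(1+|t|)$ everywhere, so $Q$ is a polynomial.

At least one of $q_\pm$ has degree two, and $B$ is bounded on the real axis. So $Q$ tends to zero at one end of that axis, and hence $Q=0$. Thus $B$ vanishes on almost every real line parallel to $e$, and by continuity it vanishes everywhere. Completeness gives $T=\alpha$ almost everywhere. ∎

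*Remark.* The two exclusions are necessary. Since $r'(t)=2t\Phi(-t)$, $r(0)=\frac12$, $r(+\infty)=1$ and $r(-\infty)=\infty$, the equation $r(t)=1$ has exactly one real root. If $M_2=L_1$, then $\delta=1-r(e\cdot\mu)$. If $M_2=L_0$, then $\delta=r(-e\cdot\mu)-1$. In each case the null set is a hyperplane, and an ordinary $z$-test is exact.

## 6. Summary and discussion

For models of types B and S, Maier's formula (1.1) is the only unbiased estimator of $\operatorname{Var}\Delta$, and it applies exactly when Δ is quadratic. For type B this means that the pair splits. For type S there are also cancellations such as the time-delay example.

For every other pair in these classes, the order-by-order construction cannot yield an unbiased estimator. The least possible variance at order $m$ has upper exponential growth rate exactly 2. Section 5 shows that exact testing can also be lost, through a single sign constraint.

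Two limitations should be stated. First, our results hold at a fixed sample size and noise level, and their constants depend on the models. They do not exclude the practical use of a low-order approximation, or the asymptotic validity of a test based on one. Second, we have not proved that an entire Δ is quadratic for every pair of closed sets. That implication remains open outside the cases of Theorem 3.2. Theorems 2.1, 4.1 and 4.2 do not depend on it.

## Appendix A. Globally subanalytic sets

Start from the semialgebraic sets, together with the graphs over compact boxes of functions that are real-analytic near those boxes. The *globally subanalytic* sets are those obtained from these by finite Boolean operations, Cartesian products and coordinate projections. We use two standard facts (van den Dries 1986; see also Bierstone & Milman 1988, §6).

**(A1)** Any set defined from finitely many globally subanalytic sets by a first-order formula over the ordered real field is globally subanalytic.

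**(A2)** Suppose $f:\mathbb R\to\mathbb R$ has a globally subanalytic graph. Then there are integers $d\ge1$ and $j_0$ such that, for all sufficiently large $t$, $f(t)$ equals a convergent series $\sum_{j\le j_0}a_jt^{j/d}$.

## References

Bellec, P. C. & Zhang, C.-H. 2021 Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* **49**, 1864–1903.

Bengio, Y. & Grandvalet, Y. 2004 No unbiased estimator of the variance of K-fold cross-validation. *J. Mach. Learn. Res.* **5**, 1089–1105.

Bhattacharyya, A. 1946 On some analogues of the amount of information and their use in statistical estimation. *Sankhyā* **8**, 1–14.

Bierstone, E. & Milman, P. D. 1988 Semianalytic and subanalytic sets. *Publ. Math. IHÉS* **67**, 5–42.

Commenges, D. *et al.* 2008 Estimating a difference of Kullback–Leibler risks using a normalized difference of AIC. *Ann. Appl. Stat.* **2**, 1123–1142.

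Danskin, J. M. 1966 The theory of max-min, with applications. *SIAM J. Appl. Math.* **14**, 641–664.

Doss, H. & Sethuraman, J. 1989 The price of bias reduction when there is no unbiased estimate. *Ann. Statist.* **17**, 440–442.

Hansen, N. R. & Sokol, A. 2014 Degrees of freedom for nonlinear least squares estimation. arXiv:1402.2997.

Hardy, G. H. 1933 A theorem concerning Fourier transforms. *J. London Math. Soc.* **8**, 227–231.

Hirano, K. & Porter, J. R. 2012 Impossibility results for nondifferentiable functionals. *Econometrica* **80**, 1769–1790.

Kolmogorov, A. N. 1950 Unbiased estimates. *Izv. Akad. Nauk SSSR Ser. Mat.* **14**, 303–326.

Linnik, Yu. V. 1968 *Statistical problems with nuisance parameters*. Providence, RI: American Mathematical Society.

Maier, R. S. 2013 Information criteria for deciding between normal regression models. arXiv:1305.5493.

Oliveira, N. L., Lei, J. & Tibshirani, R. J. 2021 Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. arXiv:2111.09447.

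Poly, J.-B. & Raby, G. 1984 Fonction distance et singularités. *Bull. Sci. Math.* **108**, 187–195.

Stefanski, L. A. 1989 Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* **18**, 4335–4358.

Stefanski, L. A. & Carroll, R. J. 1990 Deconvoluting kernel density estimators. *Statistics* **21**, 169–184.

Titchmarsh, E. C. 1939 *The theory of functions*, 2nd edn. Oxford University Press.

van den Dries, L. 1986 A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bull. Amer. Math. Soc.* **15**, 189–193.

Vuong, Q. H. 1989 Likelihood ratio tests for model selection and non-nested hypotheses. *Econometrica* **57**, 307–333.

Wijsman, R. A. 1958 Incomplete sufficient statistics and similar tests. *Ann. Math. Statist.* **29**, 1028–1045.
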